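\documentclass[10pt,final,leqno]{siamltex}
\usepackage{amsmath,amssymb,algorithm,algpseudocode}

\newcommand{\Q}{\mathcal{Q}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\nB}[1]{\|#1\|_B}
\newcommand{\nG}[1]{\|#1\|_G}
\newcommand{\spann}{{\rm span}}

\title{A Sharp Tolerance Law for Oversampled FEAST \\
with Warm-Started Inexact Solves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FEAST computes the eigenpairs of a Hermitian definite pencil in an interval by subspace
iteration with a rational filter. With $p$ vectors and exact linear solves, it captures the
$j$-th eigenvector at the rate $|\gamma_{p+1}/\gamma_j|$, where the $\gamma_i$ are the
filtered eigenvalues in order of decreasing modulus. Tang and Polizzi proved a bound for
inexact solves that ends at an error floor, proportional to the solver error divided by a
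gap between consecutive $|\gamma_i|$. This paper studies solves that start from the
least-squares guess in the current subspace and reduce its residual by a factor $\eta_k$ in
every direction of the block. For nonincreasing $\eta_k$, we bound the error after $k$ steps
by $\alpha(\beta_k/|\gamma_j|)^k$ whenever $\beta_k<|\gamma_j|$. Here $\alpha$ is the tangent
of the initial angle in a graph norm and
$\beta_k=|\gamma_{p+1}|+O(\alpha\eta_1+\sum_{i\le k}\eta_i/i)$, with a constant that depends
only on the filter. The bound has no additive term and involves no consecutive gap. For the
Gauss-Legendre filter we show that the resulting condition on the tolerances is sharp up to
constants, in the worst case over matrices and admissible solves with a fixed bound on
$\alpha$ and a fixed positive bound below $1/2$ on $|\gamma_{p+1}|$. In this class, a small
multiple of a nonincreasing tolerance sequence guarantees convergence if and only if
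$\sum_k\eta_k/k<\infty$, and the accuracy attainable with a small constant tolerance $\eta$
is $\exp(-\exp(\Theta(1/\eta)))$.
\end{abstract}

\begin{keywords}
generalized eigenvalue problem, FEAST, inexact subspace iteration, oversampling
\end{keywords}

\begin{AMS}
15A18, 65F10, 65F15
\end{AMS}

\section{Introduction}

Many applications call for the eigenpairs of a large Hermitian pencil that belong to one
interval inside the spectrum. Polizzi's FEAST algorithm~\cite{polizzi} finds them by
repeatedly applying a rational filter to a block of $p$ vectors, and most of its work goes
into shifted linear systems. Tang and Polizzi~\cite{tp} identified the algorithm as a
subspace iteration and proved that the $j$-th eigenvector is captured at the rate
$|\gamma_{p+1}/\gamma_j|$, where $|\gamma_1|\ge|\gamma_2|\ge\cdots$ are the moduli of the
filtered eigenvalues. FEAST is fast because $p$ is taken well above the number of wanted
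eigenvalues. The {\em wide gap} $|\gamma_j|-|\gamma_{p+1}|$ is then large, although every
{\em consecutive gap} $|\gamma_m|-|\gamma_{m+1}|$ may be tiny and the extra vectors need not
converge at all. For inexact solves, Theorem~4.4 of~\cite{tp} retains nearly the same rate
down to a floor, which is the solver error divided by a consecutive gap.

Other work removes either the consecutive gap or the floor. Hardt and Price~\cite{hp}
analyzed subspace iteration with arbitrary small errors, and Balcan, Du, Wang, and
Yu~\cite{bdwy} obtained bounds in terms of a wide gap, at a prescribed number of steps. Their
final error is still at least proportional to the error in each step. Gavin and
Polizzi~\cite{gp}, in the work closest to ours, give a one-step bound for FEAST with the wide
gap and no floor. It asks that the residuals of all $p$ solves be proportional to the current
error in the wanted eigenvector. Those residuals must therefore decrease geometrically even
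for the extra vectors, for which no increasingly good initial guess need be available.

When the whole block converges, good initial guesses are available. This is exploited in
inexact inverse iteration and inverse subspace iteration~\cite{gy,rss,xe,yz} and in the
residual-based Chebyshev iteration of Kodali, Ramakrishnan, and Motamarri~\cite{krm}. These
analyses follow an invariant subspace of the same dimension as the block, and so depend on
the consecutive gap at $p$. The local theory of nonlinear FEAST by Kressner et
al.~\cite{klrss} also takes the two dimensions equal. For extreme eigenvalues there are
wide-gap bounds for preconditioned block methods~\cite{bpk,ovt}, which rely on the minimum
principle. The FEAST software uses a residual formulation for interior
eigenvalues~\cite{feast4}, and we claim no originality for the idea of starting the solves
from the current subspace.

This paper determines how accurate such warm-started solves have to be when only the wide gap
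is known. Suppose that step $k$ reduces the initial residual by a factor $\eta_k$, in a block
sense, and that the $\eta_k$ do not increase. We show that the exact rate survives with
$|\gamma_{p+1}|$ increased by a multiple of
\[
\alpha\eta_1+\sum_{i\le k}\eta_i/i ,
\]
where $\alpha$ measures the starting subspace. For the Gauss-Legendre filter we also
construct problems on which a wanted eigenvector is lost completely once this quantity
exceeds a constant. Thus, for a fixed wide gap and fixed $\alpha$, a small constant tolerance
$\eta$ gives a worst-case floor that is doubly exponentially small in $1/\eta$, in place of a
floor of order $\eta$. Tolerances $\eta/(1+\log k)^2$ give no floor. The gain comes from the
block criterion as well as from the analysis: if the same reduction is demanded only for each
Ritz vector separately, a floor of order $\eta$ returns.

\section{Overview}
\label{sec:overview}

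Let $A$ and $B$ be Hermitian of order $n$, with $B$ positive definite, and put $M=B^{-1}A$.
After shifting and scaling $A$, the search interval is $\I=[-1,1]$. The filter is
\begin{equation}
\label{eq:filter}
\rho(\mu)=\sigma_0+\sum_{\ell=1}^{2q}\frac{\sigma_\ell}{\phi_\ell-\mu},
\qquad \phi_\ell\notin\reals .
\end{equation}
Sections~\ref{sec:solves} to~\ref{sec:pairs} apply to every such filter, including the
Zolotarev filters of~\cite{gptv}. We number the eigenpairs $(\lambda_i,x_i)$ of $M$ so that
the values $\gamma_i=\rho(\lambda_i)$ satisfy $|\gamma_1|\ge\cdots\ge|\gamma_n|$, and we fix
$1\le p<n$. The iteration is as follows.

\begin{algorithm}[h!]
{\it Algorithm W} (FEAST with warm-started inexact solves)
\begin{algorithmic}[1]
\State Choose a $B$-orthonormal $n\times p$ matrix $Q_{(0)}$ and tolerances
       $\eta_1\ge\eta_2\ge\cdots\ge0$.
\For{$k=1,2,\ldots$}
\State For each $\ell$, solve $(\phi_\ell B-A)Z_\ell\approx BQ_{(k-1)}$ to the block
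       criterion~(\ref{eq:criterion}).
\State Set $Y_{(k)}\gets\sigma_0Q_{(k-1)}+\sum_{\ell=1}^{2q}\sigma_\ell Z_\ell$.
\State Set $\Q_{(k)}\gets\spann(Y_{(k)})$, enlarged arbitrarily to dimension $p$ if necessary.
\State Compute Ritz values $\widehat\Lambda_{(k)}$ and $B$-orthonormal Ritz vectors
       $Q_{(k)}$ in $\Q_{(k)}$.
\EndFor
\end{algorithmic}
\end{algorithm}

As in~\cite{tp}, only the application of the filter is inexact. Norms without a subscript are
$2$-norms. Besides $\nB{y}=(y^*By)^{1/2}$ we use the graph norm
\[
\nG{y}^2=\nB{y}^2+\nB{My}^2=y^*Gy,\qquad G=B+M^*BM,
\]
which controls residuals as well as errors. (Stronger norms were used for filtered subspace
iteration in~\cite{ggo}.) For a matrix $F$ with $n$ rows, $\nG{F}=\max_{\|c\|=1}\nG{Fc}$, and
$\nB{F}$ is defined likewise. We take the eigenvectors $B$-orthogonal and scale them to be
$G$-orthonormal. For an index set $J$, the matrices $X_J$ and $\Lambda_J$ hold the
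corresponding eigenvectors and eigenvalues, and $X_j=[x_1,\ldots,x_j]$.

Let $\Q_{(0)}=\spann(Q_{(0)})$ and let $P_{(k)}$ be the $G$-orthogonal projector onto
$\Q_{(k)}$. The quantity to be bounded is
\[
d_k(j)=\nG{(I-P_{(k)})X_j}.
\]
If $\lambda_j\in\I$, the $B$-distance from $x_j/\nB{x_j}$ to $\Q_{(k)}$ is at most
$\sqrt2\,d_k(j)$. Throughout, $\alpha$ is a finite upper bound for the {\em initial tangent}:
\begin{equation}
\label{eq:alpha}
d_0(p)/\sqrt{1-d_0(p)^2}\le\alpha .
\end{equation}
Such a bound exists exactly when $X_p^*BQ_{(0)}$ is invertible, which is the starting
assumption of~\cite{tp}. The initial tangent exceeds its $B$-norm counterpart by a factor of
at most $\max_i(1+\lambda_i^2)^{1/2}$. The size of $M$ enters our bounds in no other way.

For comparison, Theorem~4.4 of~\cite{tp} bounds the distance of the first $m\le p$
eigenvectors from $\Q_{(k)}$ by
\begin{equation}
\label{eq:tp}
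{\rm const}\cdot\left((1+\delta)\left|\frac{\gamma_{p+1}}{\gamma_m}\right|\right)^k
+\frac{\delta(1+\delta)}{2\tau},
\qquad \tau=1-(1+\delta)\left|\frac{\gamma_{m+1}}{\gamma_m}\right| ,
\end{equation}
where $\delta$ bounds the error in $Y_{(k)}$ multiplied by a factor that grows with the
initial tangent. It assumes $\tau>0$, $(1+\delta)|\gamma_{p+1}/\gamma_m|\le1/2$, and that no
rank is lost, and it applies until the first term falls below $2\delta$. The rest of the
paper is arranged as follows.

\begin{itemize}
\item Section~\ref{sec:solves} defines the block criterion and shows that, under it, the
error made on any set of eigenvectors is proportional to their distance from the current
subspace.
\item Section~\ref{sec:subspace} contains the main result, Theorem~\ref{thm:main}. It also
gives a bound for all $k$ that allows rounding errors in the solves, with constants that grow
with $p$.
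\item Section~\ref{sec:pairs} passes from subspaces to eigenvalues and residuals.
\item Section~\ref{sec:examples} shows that the condition on the tolerances is sharp and that
the block criterion cannot be replaced by a columnwise one.
\end{itemize}

\section{Inexact Application of $\rho(M)$}
\label{sec:solves}

\subsection{The block criterion}

Write $Q=Q_{(k-1)}$. The solves of step $k$ satisfy the {\em block criterion} if, for every
$\ell$ and every $c\in\complex^p$,
\begin{equation}
\label{eq:criterion}
\nB{Qc-(\phi_\ell I-M)Z_\ell c}\le
\eta_k\min_{c'\in\complex^p}\nB{Qc-(\phi_\ell I-M)Qc'} .
\end{equation}
This is a property of the linear map $Qc\mapsto Z_\ell c$, so it does not depend on the basis
of $\Q_{(k-1)}$. We call a run {\em admissible} if every step satisfies it. Nothing else is
assumed about the solver.

\subsection{Meeting the criterion}

Let $C_\ell$ be the $B$-norm least-squares solution of $(\phi_\ell I-M)QC_\ell\approx Q$, and
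let $R_\ell=Q-(\phi_\ell I-M)QC_\ell$. The minimum in~(\ref{eq:criterion}) equals
$\nB{R_\ell c}$. Put $Z_\ell=QC_\ell+D_\ell$, where $D_\ell$ approximately solves
$(\phi_\ell I-M)D_\ell=R_\ell$. There are two simple ways to obtain~(\ref{eq:criterion}).
\begin{enumerate}
\item Take $D_\ell=K_\ell R_\ell$, where $K_\ell$ is an approximate inverse satisfying
$\nB{y-(\phi_\ell I-M)K_\ell y}\le\eta_k\nB{y}$ for all $y$.
\item Factor $R_\ell=\widehat RT$ with $B$-orthonormal $\widehat R$. Use any solver to reduce
the residual for each column of $\widehat R$ to $\eta_k/\sqrt p$, and multiply the solutions
by $T$. The residual block for $\widehat R$ has $B$-norm at most $\eta_k$, and
$\|Tc\|=\nB{R_\ell c}$.
\end{enumerate}
In both cases the reduction asked of the solver is independent of the accuracy already
reached. If both sides of~(\ref{eq:criterion}) are measured instead by the $2$-norms of the
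residuals of $(\phi_\ell B-A)z=BQc$, then~(\ref{eq:criterion}) holds with $\eta_k$ multiplied
by ${\rm cond}(B)^{1/2}$.

\subsection{Properties of the error}

Define the $n\times n$ matrix $\Delta_{(k)}$ by
\[
\Delta_{(k)}Q_{(k-1)}=Y_{(k)}-\rho(M)Q_{(k-1)},\qquad \Delta_{(k)}(I-P_{(k-1)})=0 .
\]
Then $\Q_{(k)}\supseteq(\rho(M)+\Delta_{(k)})\Q_{(k-1)}$. The filter enters our estimates
through the constants
\[
g_\ell=\sup_{\mu\in\reals}\frac{\sqrt{1+\mu^2}}{|\phi_\ell-\mu|},\qquad
\kappa=\sqrt2\,\sum_{\ell=1}^{2q}|\sigma_\ell|\,g_\ell^2 .
\]
For a pole on the unit circle, $g_\ell^2=1/(1-|{\rm Re}\,\phi_\ell|)$.

\begin{lemma}
\label{lem:relative}
Suppose that~(\ref{eq:criterion}) holds with an extra term $\delta_0\nB{Qc}$ on the right,
where $\delta_0\ge0$. Put $\epsilon_k=\kappa\eta_k$ and
$\delta=\delta_0\sum_{\ell=1}^{2q}|\sigma_\ell|g_\ell$. Then, for every index set $J$,
\begin{equation}
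\label{eq:relative}
\nG{\Delta_{(k)}X_J}\le\epsilon_k\,\nG{(I-P_{(k-1)})X_J}+\delta .
\end{equation}
\end{lemma}
\begin{proof}
Let $S=P_{(k-1)}X_J$ and $E=X_J-S$. Fix a unit vector $c$ and a pole $\phi=\phi_\ell$, and put
$v=(\phi I-\Lambda_J)^{-1}c$. Both $Sc$ and $Sv$ lie in $\Q_{(k-1)}$. Since
$MX_J=X_J\Lambda_J$,
\[
Sc-(\phi I-M)Sv=(MS-S\Lambda_J)v=E\Lambda_Jv-MEv .
\]
Both $\nB{E}$ and $\nB{ME}$ are at most $\nG{E}$, and
$\|v\|^2+\|\Lambda_Jv\|^2\le g_\ell^2$. The vector displayed therefore has $B$-norm at most
$\sqrt2\,g_\ell\nG{E}$. As $\nB{Sc}\le1$, the criterion shows that the computed solution for
the right-hand side $Sc$ has a residual $r_\ell$ with
\[
\nB{r_\ell}\le\sqrt2\,g_\ell\,\eta_k\nG{E}+\delta_0 .
\]
Now $\Delta_{(k)}X_Jc=\Delta_{(k)}Sc=-\sum_\ell\sigma_\ell(\phi_\ell I-M)^{-1}r_\ell$, and
expansion in eigenvectors gives $\nG{(\phi_\ell I-M)^{-1}r_\ell}\le g_\ell\nB{r_\ell}$.
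Summing over $\ell$ proves the lemma.
\end{proof}

No Ritz value occurs in this argument. In particular, (\ref{eq:relative}) holds when a
spurious Ritz value coincides with a wanted eigenvalue, in which case no Ritz vector need
have a small residual.

\section{Subspace Convergence Without a Consecutive Gap}
\label{sec:subspace}

We work with the $G$-orthogonal complement $\W_{(k)}$ of $\Q_{(k)}$, which avoids all
questions of rank. For $y=\sum_iy_ix_i$ write $y_J=(y_i)_{i\in J}$. Then
\begin{equation}
\label{eq:dual}
\nG{(I-P_{(k)})X_J}=\max\{\,\|y_J\| : y\in\W_{(k)},\ \nG{y}=1\,\},
\end{equation}
and~(\ref{eq:alpha}) becomes
\begin{equation}
\label{eq:start}
\|y_{\{1,\ldots,p\}}\|\le\alpha\,\|y_{\{p+1,\ldots,n\}}\|\qquad(y\in\W_{(0)}).
\end{equation}
Like the proofs in~\cite{tp,bdwy}, ours compares a leading group of components with a
trailing group. The new ingredient is that the level separating the two groups moves upward
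as the iteration proceeds. After $k$ steps, raising this level by a relative amount $s$
improves the comparison by the factor $(1+s)^k$. An error of size $\epsilon_k$ can thus be
absorbed by a rise of order $\epsilon_k/k$.

The first lemma treats a single step. For nonempty $J$ let $\gamma_J=\min_{i\in J}|\gamma_i|$.

\begin{lemma}
\label{lem:step}
Assume~(\ref{eq:relative}) for all index sets. Let $J\ne\emptyset$ and $V$ be index sets, let
$t,\xi\ge0$, and suppose that $|\gamma_i|\le t$ for $i\in V$. If $\|z_J\|\le\xi\|z_V\|$ for
all $z\in\W_{(k-1)}$, then for all $y\in\W_{(k)}$,
\[
\gamma_J\|y_J\|\le\xi\left(t\|y_V\|+(2\epsilon_k+\delta)\nG{y}\right)+\delta\nG{y}.
\]
\end{lemma}
\begin{proof}
Let $f=G^{-1}\Delta_{(k)}^*Gy$ and $z=\sum_i\overline{\gamma_i}\,y_ix_i+f$. Thus $z$ is the
image of $y$ under the $G$-adjoint of $\rho(M)+\Delta_{(k)}$. Since $y$ is $G$-orthogonal to
$(\rho(M)+\Delta_{(k)})\Q_{(k-1)}$, we have $z\in\W_{(k-1)}$.

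The hypothesis and~(\ref{eq:dual}) give $\nG{(I-P_{(k-1)})X_J}\le\xi$. Because
$f_J=(\Delta_{(k)}X_J)^*Gy$, inequality~(\ref{eq:relative}) for $J$ and for $\{1,\ldots,n\}$
yields
\[
\|f_J\|\le(\epsilon_k\xi+\delta)\nG{y},\qquad \nG{f}\le(\epsilon_k+\delta)\nG{y}.
\]
The lemma follows from
\[
\gamma_J\|y_J\|\le\|z_J\|+\|f_J\|\le\xi\|z_V\|+\|f_J\|
\le\xi\left(t\|y_V\|+\nG{f}\right)+\|f_J\| .
\]
\end{proof}

The second lemma supplies the levels $t_k$. In addition to the rise of order $\epsilon_k/k$,
they make a sparse sequence of jumps. The jumps pay for a poor start and prevent $\alpha$
from multiplying the sum of the tolerances.

\begin{lemma}
\label{lem:levels}
Let $\alpha>0$, $\beta\ge0$, and $\epsilon_1\ge\epsilon_2\ge\cdots\ge0$ with $\epsilon_1>0$.
Put $S_k=\sum_{i=1}^k\epsilon_i/i$. There are numbers $\beta<t_0\le t_1\le\cdots$ for which
the recursion
\begin{equation}
\label{eq:recursion}
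h_0=\alpha,\qquad
b_k=t_{k-1}\,\frac{t_{k-1}+2\epsilon_k}{t_{k-1}-2\epsilon_kh_{k-1}},\qquad
h_k=\frac{\alpha\,b_1\cdots b_k}{t_k^{\,k}}
\end{equation}
has positive denominators and satisfies, for every $k\ge1$,
\[
\max\{t_k,b_1,\ldots,b_k\}\le\beta+60\alpha\epsilon_1+7S_k .
\]
\end{lemma}
\begin{proof}
Let $t_0=\beta+24\alpha\epsilon_1$ and $N=\lfloor t_0/(6\alpha\epsilon_1)\rfloor\ge4$. Set
$m_k=4$ for $k\in\{N,2N,4N,\ldots\}$ and $m_k=1$ otherwise. The products $w_k=m_1\cdots m_k$,
with $w_0=1$, satisfy
\[
\sum_{k\ge0}\frac1{w_k}=N+\sum_{s\ge1}\frac{2^{s-1}N}{4^s}=\frac{3N}2 .
\]
Define
\[
t_k=t_{k-1}\left(m_k\,(1+2\epsilon_k/t_{k-1})\right)^{1/k}.
\]
We prove by induction that $h_k$ is defined and that
\begin{equation}
\label{eq:hk}
\frac1{w_kh_k}=\frac1\alpha-\sum_{i=1}^k\frac{2\epsilon_i}{t_{i-1}w_{i-1}} .
\end{equation}
The sum is at most $3N\epsilon_1/t_0\le1/(2\alpha)$, so~(\ref{eq:hk}) implies
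$0<h_k\le2\alpha$. The case $k=0$ is trivial. If~(\ref{eq:hk}) holds for $k-1$, then
$2\epsilon_kh_{k-1}/t_{k-1}\le4\alpha\epsilon_1/t_0\le1/6$, so $b_k$ and $h_k$ are defined
and positive. From $t_k^{\,k}=m_kt_{k-1}^{\,k-1}(t_{k-1}+2\epsilon_k)$
and~(\ref{eq:recursion}) we obtain
\[
\frac1{m_kh_k}=\frac1{h_{k-1}}-\frac{2\epsilon_k}{t_{k-1}} .
\]
Division by $w_{k-1}$ gives~(\ref{eq:hk}) for $k$.

Bernoulli's inequality gives $t_k\le m_k^{1/k}(t_{k-1}+2\epsilon_k/k)$. By convexity and
$N\ge4$, we have $\prod_km_k^{1/k}=16^{1/N}\le1+4/N$. Also
$N\ge\frac45\,t_0/(6\alpha\epsilon_1)$, so that $4t_0/N\le30\alpha\epsilon_1$. Hence
\[
t_k\le(1+4/N)(t_0+2S_k)\le\beta+54\alpha\epsilon_1+4S_k .
\]
Finally, for $1\le i\le k$,
\[
b_i-t_{i-1}=\frac{2\epsilon_i(1+h_{i-1})}{1-2\epsilon_ih_{i-1}/t_{i-1}}
\le\frac{12}5\,\epsilon_1(1+2\alpha)\le3S_k+6\alpha\epsilon_1 .
\]
The last two inequalities give the stated bound.
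\end{proof}

\begin{theorem}
\label{thm:main}
Consider an admissible run of Algorithm W with nonincreasing tolerances and initial tangent
at most $\alpha$. Let
\[
\beta_k=|\gamma_{p+1}|+\kappa\left(60\,\alpha\,\eta_1+7\sum_{i=1}^k\frac{\eta_i}{i}\right).
\]
For every $k\ge1$ and every $j\le p$ such that $|\gamma_j|>\beta_k$,
\begin{equation}
\label{eq:main}
d_k(j)\le\alpha\left(\frac{\beta_k}{|\gamma_j|}\right)^k .
\end{equation}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:relative}, (\ref{eq:relative}) holds with $\epsilon_k=\kappa\eta_k$ and
$\delta=0$. We may assume that $\alpha$ and $\epsilon_1$ are positive, since they can be
increased slightly and a limit taken. Apply Lemma~\ref{lem:levels} with
$\beta=|\gamma_{p+1}|$, and set
\[
U_k=\{i:|\gamma_i|>t_k\},\qquad V_k=\{i:|\gamma_i|\le t_k\}.
\]
We claim that for all $k\ge0$, all nonempty $J\subseteq U_k$, and all $y\in\W_{(k)}$,
\begin{equation}
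\label{eq:claim}
\|y_J\|\le\frac{\alpha\,b_1\cdots b_k}{\gamma_J^{\,k}}\,\|y_{V_k}\| .
\end{equation}
For $k=0$ this follows from~(\ref{eq:start}), because $U_0\subseteq\{1,\ldots,p\}$.

Suppose that the claim holds for $k-1$. Abbreviate $t=t_{k-1}$, $h=h_{k-1}$, $U=U_{k-1}$, and
$V=V_{k-1}$. As $U_k\subseteq U$, we may assume $U\ne\emptyset$. For $y\in\W_{(k)}$ put
\[
\psi=t\|y_V\|+2\epsilon_k\nG{y}.
\]
The claim for $k-1$ and $J=U$ implies $\|z_U\|\le h\|z_V\|$ on $\W_{(k-1)}$, because
$\gamma_U>t$. Lemma~\ref{lem:step} then gives $t\|y_U\|\le h\psi$. Since
$\nG{y}\le\|y_U\|+\|y_V\|$,
\[
\psi\le(t+2\epsilon_k)\|y_V\|+(2\epsilon_kh/t)\,\psi,
\qquad\hbox{that is,}\qquad \psi\le b_k\|y_V\| .
\]
For a nonempty $J\subseteq U_k$, a second application of Lemma~\ref{lem:step} gives
\[
\gamma_J\|y_J\|\le\frac{\alpha\,b_1\cdots b_{k-1}}{\gamma_J^{\,k-1}}\,\psi
\le\frac{\alpha\,b_1\cdots b_k}{\gamma_J^{\,k-1}}\,\|y_V\| .
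\]
Because $V\subseteq V_k$, this proves~(\ref{eq:claim}).

If $|\gamma_j|>\beta_k$, then $|\gamma_j|>t_k$ and $J=\{1,\ldots,j\}\subseteq U_k$.
Inequality~(\ref{eq:main}) now follows from~(\ref{eq:dual}), (\ref{eq:claim}), and
$b_1,\ldots,b_k\le\beta_k$.
\end{proof}

With exact solves, (\ref{eq:main}) gives the rate $|\gamma_{p+1}/\gamma_j|$
of~\cite[Theorem~4.1]{tp}. For inexact solves, let $\omega=|\gamma_j|-|\gamma_{p+1}|>0$ and
suppose that $\kappa\alpha\eta_1\le\omega/240$. Then
\[
d_k(j)\le\alpha\left(1-\frac{\omega}{2|\gamma_j|}\right)^k
\qquad\hbox{as long as}\qquad \sum_{i=1}^k\frac{\eta_i}i\le\frac{\omega}{28\kappa}.
\]
A constant tolerance $\eta$ meets this condition for
$k\le\exp(\omega/(28\kappa\eta)-1)$. The tolerances $\eta_i=\eta/(1+\log i)^2$ meet it for all
$k$ if $\eta\le\omega/(56\kappa)$, since their weighted sum is at most $2\eta$.

The proof never uses the dimension of $\Q_{(k)}$. One may therefore replace $p$ by any
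$m\le p$, simultaneously in~(\ref{eq:alpha}) and in the theorem. In particular, the small
$\eta_1$ required by a poor start is needed only temporarily. Once $d_k(m)\le1/\sqrt2$, the
theorem can be applied afresh with $\alpha=1$ and with $\gamma_{m+1}$ in place of
$\gamma_{p+1}$.

If the tolerance may depend on $p$, it need not decrease at all. The reason is that some
consecutive gap between $j$ and $p+1$ is at least $\omega/(p-j+1)$, and the level can be held
fixed there. This simpler argument also accommodates the term $\delta_0$ of
Lemma~\ref{lem:relative}, which models rounding errors in the solves.

\begin{theorem}
\label{thm:uniform}
Suppose that every step satisfies~(\ref{eq:relative}) for all index sets, with
$\epsilon_k\le\epsilon$. Let $j\le p$ and
\[
\bar\alpha=\max\{1,\alpha\},\qquad \zeta=2(1+\bar\alpha)(\epsilon+\delta),\qquad
b=|\gamma_{p+1}|+(p-j+1)\zeta .
\]
If $b<|\gamma_j|$, then for all $k\ge1$,
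\[
d_k(j)\le\alpha\left(\frac b{|\gamma_j|}\right)^k+\frac{(1+\bar\alpha)\,\delta}{|\gamma_j|-b}.
\]
\end{theorem}
\begin{proof}
Since $b<|\gamma_j|$, some $m$ with $j\le m\le p$ has $|\gamma_m|-|\gamma_{m+1}|>\zeta$. Take
the largest such $m$. Then $t=|\gamma_{m+1}|\le|\gamma_{p+1}|+(p-m)\zeta\le b-\zeta$. Let
$U=\{1,\ldots,m\}$, let $V$ be its complement, and put $\nu=2(\epsilon+\delta)$.

By~(\ref{eq:start}), $\|y_U\|\le\alpha\|y_V\|$ on $\W_{(0)}$. If
$\|z_U\|\le\bar\alpha\|z_V\|$ on $\W_{(k-1)}$, Lemma~\ref{lem:step} gives
$|\gamma_m|\,\|y_U\|\le\bar\alpha\,(t\|y_V\|+\nu\nG{y})$ on $\W_{(k)}$, and hence
\[
(|\gamma_m|-\bar\alpha\nu)\|y_U\|\le\bar\alpha\,(t+\nu)\|y_V\| .
\]
The choice of $m$ says that $|\gamma_m|-\bar\alpha\nu>t+\nu$. By induction,
$\|y_U\|\le\bar\alpha\|y_V\|$, and so $\nG{y}\le(1+\bar\alpha)\|y_V\|$, on every $\W_{(k)}$.

Now take $J=\{1,\ldots,j\}$. Lemma~\ref{lem:step} and $t+\zeta\le b$ show inductively that
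$\|y_J\|\le\xi_k\|y_V\|$ on $\W_{(k)}$, where $\xi_0=\alpha$ and
$|\gamma_j|\xi_k=b\,\xi_{k-1}+(1+\bar\alpha)\delta$. Solving this recursion and
using~(\ref{eq:dual}) finishes the proof.
\end{proof}

This proof uses only~(\ref{eq:relative}) and the orthonormality of the eigenvectors. With $B$
in place of $G$ and $\epsilon=0$, it also covers the error model behind~(\ref{eq:tp}). In
Algorithm W the floor depends on $\delta_0$, and it vanishes with $\delta_0$ even though the
tolerance stays fixed.

\section{Eigenvalues and Residuals}
\label{sec:pairs}

A bound in the graph norm transfers to eigenpairs by standard arguments, with no factor
involving the size of $M$. We use Kahan's residual theorem~\cite[Section~11.10]{parlett}: if
$H$ and $D$ are Hermitian and $T$ has full column rank, then the eigenvalues of $D$ can be
matched one-to-one with some of the eigenvalues of $H$, counting multiplicity, to within
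$\sqrt2\,\|HT-TD\|/\sigma_{\min}(T)$. Since ordinary Ritz vectors can be spoiled by spurious
Ritz values, we use Jia's refined Ritz vectors (see~\cite{js}).

\begin{theorem}
\label{thm:pairs}
Let $j\le p$ and $J=\{i\le j:\lambda_i\in\I\}$, and suppose that $d=d_k(j)\le1/5$. The indices
$i\in J$ can be matched one-to-one with diagonal entries $\widehat\lambda_i$ of
$\widehat\Lambda_{(k)}$ so that
\[
|\lambda_i-\widehat\lambda_i|\le6d,\qquad
\min_{s\in\Q_{(k)},\ \nB{s}=1}\nB{(M-\widehat\lambda_iI)s}\le10d .
\]
\end{theorem}
\begin{proof}
Write $S=P_{(k)}X_J=Q_{(k)}T$ and $E=X_J-S$. As $\|\Lambda_J\|\le1$,
\[
\|Tc\|=\nB{Sc}\ge(2^{-1/2}-d)\|c\|\ge\|c\|/2,\qquad
\nB{MS-S\Lambda_J}=\nB{E\Lambda_J-ME}\le2d .
\]
Moreover $\widehat\Lambda_{(k)}T-T\Lambda_J=Q_{(k)}^*B(MS-S\Lambda_J)$. Kahan's theorem gives
a matching to within $4\sqrt2\,d\le6d$. The column of $S$ belonging to $i$, scaled to unit
$B$-norm, has residual at most $4d$ with respect to $\lambda_i$. Its residual with respect to
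$\widehat\lambda_i$ is therefore at most $10d$.
\end{proof}

These bounds are of first order in $d$, whereas~\cite[Theorem~5.2]{tp} gives second order for
eigenvalues when the spurious Ritz values are separated from them. We make no claim about
linear independence of the minimizing vectors within a cluster.

\section{Worst-Case Examples}
\label{sec:examples}

The examples in this section are exact constructions. The filter is the Gauss-Legendre filter
of~\cite{tp} with any fixed $q$. By Section~3 and Theorem~3.1 of that paper, it has the
form~(\ref{eq:filter}) with $\sigma_0=0$, $|\phi_\ell|=1$, $\sigma_\ell\ne0$ for $\ell\ge1$,
and $\sum_\ell|\sigma_\ell|=1$. On the real line it is real and even, with $\rho(0)=1$,
$\rho(1)=1/2$, and $\rho\ge1/2$ on $\I$. In particular $1/2\le\rho(1/2)\le2$.

Fix $\beta\in(0,1/2)$. Since $\rho$ vanishes at infinity, there is an $L>1$ with
$\rho(L)=\beta$. In every example $B=I$ and $A$ is real and diagonal with $\|A\|\le L$.

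\subsection{Sharpness of the condition on the tolerances}

We first describe some errors that the block criterion permits.

\begin{lemma}
\label{lem:steer}
Let $\Q_{(k-1)}$ have a basis $s_1,\ldots,s_p$, and let $f_1,\ldots,f_p$ be vectors. Suppose
that $s_a$ and $f_a$ are supported in a set $I_a$ of coordinates, that these sets are
disjoint, and that
\[
\|f_a\|\le\frac{|\sigma_1|\,\eta_k}{(1+L)^2}\,
\min_{\lambda\in\complex}\|(A-\lambda I)s_a\|\qquad(1\le a\le p).
\]
Then there are solves satisfying~(\ref{eq:criterion}) for which the computed filter maps each
$s_a$ to $\rho(A)s_a+f_a$.
\end{lemma}
\begin{proof}
Solve exactly for $\ell\ne1$. For $\ell=1$ map $s_a$ to $(\phi_1I-A)^{-1}s_a+f_a/\sigma_1$,
which leaves a residual of norm at most $(1+L)\|f_a\|/|\sigma_1|$. With $w=(\phi_1I-A)s_a$,
\[
\min_{\xi\in\complex}\|s_a-\xi w\|
=\frac{\|s_a\|}{\|w\|}\,\min_{\xi\in\complex}\|w-\xi s_a\|
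\ge\frac1{1+L}\,\min_{\lambda\in\complex}\|(A-\lambda I)s_a\| .
\]
The criterion thus holds for each $s_a$ within its own span. The supports are disjoint and
$A$ is diagonal, so the squares of both sides of~(\ref{eq:criterion}) are sums over $a$. The
criterion follows for all linear combinations.
\end{proof}

The construction below rests on the symmetry of the filter. An equal mixture of eigenvectors
for $\mu$ and $-\mu$ is an eigenvector of $\rho(A)$, yet it has a large residual for $A$. A
small multiple of such a mixture therefore permits errors that make it grow. In this way a
column can be moved off its eigenvector, and that eigenvector becomes available for moving a
column with a larger filter value.

\begin{theorem}
\label{thm:sharp}
Fix $q$, $\beta\in(0,1/2)$, and $\alpha_0\in(0,1]$. There is a constant $C$ with the following
property. Suppose that $\alpha\ge\alpha_0$, that $1\ge\eta_1\ge\eta_2\ge\cdots\ge0$, and that
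for some $K\ge1$,
\[
\alpha\eta_1+\sum_{k=1}^K\frac{\eta_k}k\ge C .
\]
Then there are a matrix $A$ and a block size $p$ with $\lambda_1=1/2$ and
$|\gamma_{p+1}|=\beta$, and an admissible run with initial tangent at most $\alpha$, such that
\[
d_k(1)=1\quad\hbox{for all $k\ge K$},\qquad
d_k(1)\ge C^{-1}(\beta/2)^K\quad\hbox{for all $k\ge0$}.
\]
\end{theorem}
\begin{proof}
Put
\[
c_0=\frac{|\sigma_1|}{2(1+L)^2},\qquad r=\frac{\alpha}{1+L},\qquad
C_0=32\left(1+\log\frac{1+L}{\alpha_0}\right).
\]
We choose $C\ge3(1+L)/\alpha_0$ so large that the hypothesis implies at least one of
\begin{equation}
\label{eq:cases}
c_0\eta_1r\ge2,\qquad\qquad
c_0\sum_{k=1}^K\frac{\eta_k}k\ge4C_0+32\log\frac2\beta .
\end{equation}

{\it The matrix.} Levels $\beta=t_0<t_1<\cdots<t_N=\rho(1/2)$ will be specified below. Choose
$\mu_i\in[1/2,L]$ with $\rho(\mu_i)=t_i$ and $\mu_N=1/2$. The coordinates are the nodes of a
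tree. The root has rank $N$ and sign $+$. A node of rank $m$ has, for each $i=0,\ldots,m-1$,
two children of rank $i$, one of each sign. The diagonal entry of $A$ at a node of rank $i$
and sign $\pm$ is $\pm\mu_i$. Let $p$ be the number of nodes of positive rank. Then
$|\gamma_{p+1}|=\beta$, and $x_1$ is a multiple of the coordinate vector of the root.

{\it The columns.} Let $a$ be a node of rank $m\ge1$, with coordinate vector $e_a$. For $i<m$
let $z_{a,i}$ be $2^{-1/2}$ times the sum of the coordinate vectors of its two children of
rank $i$. Since $\rho$ is even, $\rho(A)z_{a,i}=t_iz_{a,i}$. At every step the subspace will
have a basis consisting of one vector
\[
s_a=u\,e_a+\sum_{i<m}v_i\,z_{a,i},\qquad u,v_i\ge0,
\]
for each such node. Initially $s_a=e_a+rz_{a,0}$. These vectors have disjoint supports, so the
initial tangent is at most $r\sqrt{1+L^2}\le\alpha$. Write $v=\max_iv_i$. For every complex
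$\lambda$ and every $i<m$,
\[
\|(A-\lambda I)s_a\|^2\ge v_i^2(\mu_i^2+|\lambda|^2)\ge v_i^2/4 .
\]
By Lemma~\ref{lem:steer}, errors with
\begin{equation}
\label{eq:budget}
\|f_a\|\le c_0\,\eta_k\,v
\end{equation}
are permitted at step $k$, provided that the supports remain disjoint.

{\it The first case of~(\ref{eq:cases}).} Take $N=1$, so that the root is the only node of
positive rank. In step $1$ the error $f_a=-t_1e_a$ satisfies~(\ref{eq:budget}), and it makes
$u=0$. Solve exactly from then on.

{\it The second case: choice of levels.} Let $k_1<\cdots<k_N$ be those powers of two $k\le K$
for which $c_0\eta_k\ge C_0/\sqrt k$. Put $\theta_i=c_0\eta_{k_i}\le1$, $k_0=0$, and
$n_i=k_i-k_{i-1}$. Then $k_i\ge C_0^2$ and $n_i\ge k_i/2\ge2$. Monotonicity gives
$\sum_{k\le K}\eta_k/k\le\sum_{2^s\le K}\eta_{2^s}$. The omitted powers of two contribute at
most $C_0\sum_{s\ge0}2^{-s/2}\le4C_0$ to $c_0\sum_{2^s\le K}\eta_{2^s}$. Hence
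$\sum_i\theta_i\ge32\log(2/\beta)$. In particular $N\ge1$, and since $\rho(1/2)\le2$ we can
choose the levels so that
\begin{equation}
\label{eq:spacing}
0<\log(t_i/t_{i-1})\le\theta_i/32\qquad(1\le i\le N).
\end{equation}

{\it The second case: choice of errors.} Stage $i$ consists of the steps $k_{i-1}<k\le k_i$.
In this stage~(\ref{eq:budget}) permits $\|f_a\|\le\theta_iv$. For a node $a$ of rank $m$ we
take
\[
f_a=\begin{cases}
\theta_i\,v\,z_{a,i-1} & \hbox{at a step $k<k_m$ of stage $i$},\\
-t_m\,u\,e_a & \hbox{at step $k_m$},\\
0 & \hbox{at steps $k>k_m$}.
\end{cases}
\]
Thus $u=0$ from step $k_m$ on. During stage $i$, both $s_a$ and $f_a$ are supported on the
children of $a$ of rank less than $i$, together with $a$ itself if $m\ge i$. These sets are
disjoint: a node of rank at least $i$ belongs only to its own set, and a node of smaller rank
only to that of its parent.

It remains to check that the error at step $k_m$ is permitted. Just before that step
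$u=t_m^{k_m-1}$, so we need $t_m^{k_m}\le\theta_mv$. The first step of stage $i\le m$ makes
$v_{i-1}$ at least $\theta_i$ times the previous value of $v$. Each further step of that stage,
other than step $k_m$, multiplies $v_{i-1}$ by at least $t_{i-1}+\theta_i$. As $\theta_i\le1$
and $t_{i-1}+\theta_i\le3$, just before step $k_m$ we have
\[
\theta_mv\ge r\prod_{i=1}^m(\theta_i/3)^2\,(t_{i-1}+\theta_i)^{n_i}.
\]
We take logarithms and use three estimates. First, $t_{i-1}\le2$ gives
$n_i\log(1+\theta_i/t_{i-1})\ge n_i\theta_i/4\ge k_i\theta_i/8$. Second,
by~(\ref{eq:spacing}),
\[
\sum_{i=1}^mn_i\log\frac{t_m}{t_{i-1}}=\sum_{i=1}^mk_i\log\frac{t_i}{t_{i-1}}
\le\sum_{i=1}^m\frac{k_i\theta_i}{32}.
\]
Third, $\theta_i\ge C_0/\sqrt{k_i}$ gives $2\log(3/\theta_i)\le\log k_i\le2\sqrt{k_i}$.
Together they yield
\[
\log\frac{\theta_mv}{t_m^{k_m}}
\ge\log r+\sum_{i=1}^m\left(\frac3{32}\,k_i\theta_i-2\sqrt{k_i}\right)
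\ge\log r+\left(\frac{3C_0}{32}-2\right)\sum_{i=1}^m\sqrt{k_i}\ge0,
\]
by the choice of $C_0$. The run is therefore admissible.

{\it The distance.} In both cases the root coordinate occurs only in the column of the root,
and there $u=0$ for $k\ge K$. Thus $d_k(1)=1$ for $k\ge K$. After any $k\le K$ steps this
column has $u\le2^k$ and $v_0\ge r\beta^k$. The tangent of its $G$-angle with $x_1$ is then at
least $\frac r2(\beta/2)^K$. The other columns are $G$-orthogonal to this column and to $x_1$,
so $d_k(1)$ is the sine of that angle. It is at least
$\alpha_0(\beta/2)^K/(3(1+L))$, as required.
\end{proof}

The matrix depends on the tolerances, as Theorem~\ref{thm:uniform} shows that it must.
Theorems~\ref{thm:main} and~\ref{thm:sharp} together describe the worst case.

\begin{corollary}
\label{cor:law}
Fix a Gauss-Legendre filter, $\beta\in(0,1/2)$, and $\alpha>0$. Consider all admissible runs,
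for all $n$, $p$, $A$, and $B$, with $|\gamma_{p+1}|\le\beta$ and initial tangent at most
$\alpha$. Let $D_k=\nG{(I-P_{(k)})X_J}$, where $J=\{i:\lambda_i\in\I\}\ne\emptyset$.
\begin{enumerate}
\item Let $1\ge\bar\eta_1\ge\bar\eta_2\ge\cdots\ge0$. There is a $c\in(0,1]$ such that
$D_k\to0$ in every run with tolerances $c\bar\eta_k$ if and only if
$\sum_k\bar\eta_k/k<\infty$.
\item There are $c_1,c_2>0$ such that, for every sufficiently small constant tolerance
$\eta>0$,
\[
\exp\left(-e^{c_2/\eta}\right)\le\sup_{\rm runs}\ \inf_kD_k\le\exp\left(-e^{c_1/\eta}\right).
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Let $j$ be the last index with $|\gamma_j|\ge1/2$. Then $j\le p$ and $D_k\le d_k(j)$.
Theorem~\ref{thm:main} gives $D_k\le\alpha(\beta+1/2)^k$ as long as
\[
\kappa\Big(60\alpha\eta_1+7\sum_{i\le k}\eta_i/i\Big)\le(1/2-\beta)/2 .
\]
This holds for all $k$ if the series in part~1 converges and $c$ is small. For a small
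constant tolerance it holds for $k\le e^{c'/\eta}$ with some $c'>0$, which gives the upper
bound in part~2. The converse statements follow from Theorem~\ref{thm:sharp} with
$\alpha_0=\min\{1,\alpha\}$, because $D_k\ge d_k(1)$ there. In part~1 a divergent series
exceeds $C/c$ at some $K$. In part~2 take $K=\lceil e^{C/\eta}\rceil$.
\end{proof}

\subsection{Failure of a columnwise criterion}

It is natural to test the residuals one Ritz vector at a time. The next example shows that
this weaker test permits stagnation even when $n=3$. Its spectrum is of the kind used
in~\cite[Section~6.3]{tp} to produce a spurious Ritz value.

\begin{theorem}
\label{thm:columns}
Let $A={\rm diag}(0,L,-L)$ and $p=2$, so that $\gamma_1=1$ and $\gamma_2=\gamma_3=\beta$.
There is a $c_3>0$ such that for every $\eta\in(0,1]$ some run with initial tangent at most
$2$ has the following properties. Inequality~(\ref{eq:criterion}) holds with tolerance $\eta$
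whenever $Qc$ is a Ritz vector, and $d_k(1)\ge c_3\eta$ for all $k$.
\end{theorem}
\begin{proof}
For small $\varepsilon>0$ let $\Q$ be the Euclidean orthogonal complement of
$w=(\varepsilon,1,-1)^T$, and let $\Pi$ be the Euclidean projector onto $\Q$. The
$G$-orthogonal complement of $\Q$ is spanned by $G^{-1}w$. Hence the initial tangent of $\Q$
tends to $1$ as $\varepsilon\to0$, and the $G$-distance from $x_1=e_1$ to $\Q$ is of exact
order $\varepsilon$.

For $s\in\Q$ we have $\rho(A)s=\beta s+(1-\beta)(e_1^*s)e_1$. Introduce the error
$f(s)=-(1-\beta)(e_1^*s)(I-\Pi)e_1$ through the first pole, as in the proof of
Lemma~\ref{lem:steer}. The computed filter is then
$s\mapsto\beta s+(1-\beta)\Pi e_1e_1^*s$, a positive definite map of $\Q$ onto itself. Thus
$\Q_{(k)}=\Q$ for all $k$. For a unit vector $s$ the residual of the solve is at most
$(1+L)\varepsilon/|\sigma_1|$.

The Ritz values in $\Q$ are $\vartheta=\pm\varepsilon L/\sqrt{2+\varepsilon^2}$, with Ritz
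vectors $(A-\vartheta I)^{-1}w$. After normalization these tend to $(\mp\sqrt2,1,1)^T/2$. The
plane $(\phi_1I-A)\Q$ has normal $(\overline{\phi_1}I-A)^{-1}w$, so the minimum
in~(\ref{eq:criterion}) for a vector $s$ is
\[
|w^*(\phi_1I-A)^{-1}s|\,/\,\|(\overline{\phi_1}I-A)^{-1}w\| .
\]
For either unit Ritz vector the numerator tends to $L/|\phi_1^2-L^2|>0$, while the denominator
stays bounded. Both Ritz vectors therefore pass the test when $\varepsilon$ is a sufficiently
small fixed multiple of $\eta$.
\end{proof}

Under the block criterion, Theorem~\ref{thm:uniform} gives $d_k(1)\to0$ for the same matrix
and the same start whenever $\eta$ is small enough.

\section{Conclusions}

When its linear solves meet the block criterion, oversampled FEAST converges at nearly the
exact rate for as long as $\alpha\eta_1+\sum_i\eta_i/i$ is small compared with the wide gap.
The extra vectors need not converge, no consecutive gap is required, and spurious Ritz values
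do not affect the subspaces. For the Gauss-Legendre filter and nonincreasing tolerances, this
condition is also necessary in the worst case, up to constants.

Some questions remain. We have not optimized the constants, and $\kappa$ is large when poles
lie close to the real axis. The lower bounds use errors chosen adaptively at each step. We do
not know whether a single approximate factorization, reused in every step, can cause the same
slow loss of a wanted eigenvector, or whether the term $\alpha\eta_1$ can be reduced for such
a solver when the start is random.

\begin{thebibliography}{99}

\bibitem{bdwy} {\sc M.~F. Balcan, S.~S. Du, Y.~Wang, and A.~W. Yu}, {\em An improved
gap-dependency analysis of the noisy power method}, in Proc. COLT, 2016; arXiv:1602.07046.

\bibitem{bpk} {\sc J.~H. Bramble, J.~E. Pasciak, and A.~V. Knyazev}, {\em A subspace
preconditioning algorithm for eigenvector/eigenvalue computation}, Adv. Comput. Math., 6
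(1996), pp.~159--189.

\bibitem{gp} {\sc B.~Gavin and E.~Polizzi}, {\em An improved Krylov eigenvalue strategy using
the FEAST algorithm with inexact system solves}, arXiv:1706.00692, 2017.

\bibitem{gy} {\sc G.~H. Golub and Q.~Ye}, {\em Inexact inverse iteration for generalized
eigenvalue problems}, BIT, 40 (2000), pp.~671--684.

\bibitem{ggo} {\sc J.~Gopalakrishnan, L.~Grubi\v{s}i\'c, and J.~Ovall}, {\em Spectral
discretization errors in filtered subspace iteration}, arXiv:1709.06694, 2017.

\bibitem{gptv} {\sc S.~G\"uttel, E.~Polizzi, P.~T.~P. Tang, and G.~Viaud}, {\em Zolotarev
quadrature rules and load balancing for the FEAST eigensolver}, SIAM J. Sci. Comput., 37
(2015), pp.~A2100--A2122.

\bibitem{hp} {\sc M.~Hardt and E.~Price}, {\em The noisy power method: A meta algorithm with
applications}, in Proc. NIPS, 2014; arXiv:1311.2495.

\bibitem{js} {\sc Z.~Jia and G.~W. Stewart}, {\em An analysis of the Rayleigh--Ritz method for
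approximating eigenspaces}, Math. Comp., 70 (2001), pp.~637--647.

\bibitem{krm} {\sc N.~Kodali, K.~Ramakrishnan, and P.~Motamarri}, {\em Residual-based
Chebyshev filtered subspace iteration for Hermitian eigenvalue problems tolerant to inexact
matrix-vector products}, arXiv:2503.22652, 2025.

\bibitem{klrss} {\sc D.~Kressner, Y.~Liu, J.~E. Roman, M.~Shao, and N.~Shao}, {\em Linear
convergence of iterative contour integral-based eigensolvers for nonlinear eigenvalue
problems}, arXiv:2606.13357, 2026.

\bibitem{ovt} {\sc E.~Ovtchinnikov}, {\em Cluster robustness of preconditioned gradient
subspace iteration eigensolvers}, Linear Algebra Appl., 415 (2006), pp.~140--166.

\bibitem{parlett} {\sc B.~N. Parlett}, {\em The Symmetric Eigenvalue Problem}, SIAM,
Philadelphia, 1998.

\bibitem{polizzi} {\sc E.~Polizzi}, {\em Density-matrix-based algorithm for solving eigenvalue
problems}, Phys. Rev. B, 79 (2009), 115112.

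\bibitem{feast4} {\sc E.~Polizzi}, {\em FEAST eigenvalue solver v4.0 user guide},
arXiv:2002.04807, 2020.

\bibitem{rss} {\sc M.~Robb\'e, M.~Sadkane, and A.~Spence}, {\em Inexact inverse subspace
iteration with preconditioning applied to non-Hermitian eigenvalue problems}, SIAM J. Matrix
Anal. Appl., 31 (2009), pp.~92--113.

\bibitem{tp} {\sc P.~T.~P. Tang and E.~Polizzi}, {\em FEAST as a subspace iteration
eigensolver accelerated by approximate spectral projection}, SIAM J. Matrix Anal. Appl., 35
(2014), pp.~354--390; arXiv:1302.0432.

\bibitem{xe} {\sc F.~Xue and H.~C. Elman}, {\em Fast inexact subspace iteration for
generalized eigenvalue problems with spectral transformation}, Linear Algebra Appl., 435
(2011), pp.~601--622.

\bibitem{yz} {\sc Q.~Ye and P.~Zhang}, {\em Inexact inverse subspace iteration for generalized
eigenvalue problems}, Linear Algebra Appl., 434 (2011), pp.~1697--1715.

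\end{thebibliography}

\end{document}
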